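# Bootstrap Validity at the Median Sample Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cross-fitted Bayesian bootstrap posterior depends on a random division of the data. Sabbagh and Stephens propose to draw $R$ divisions and report the posterior from the one that gives the median estimate. That division is chosen using the data, so its two halves need not be independent. We determine exactly how large $R$ may be. If every fitted score has error at most $\delta_N$, validity is guaranteed if and only if $R\delta_N^8\to0$ and $R=O(N^2)$. For randomized trials in which the error is controlled only on average, the threshold is $\delta_N^{-4}$, or $\delta_N^{-16/3}$ for bounded scores. Without a rate for the average error, no diverging $R$ is safe, and coverage can tend to zero. The main tool is an inequality showing that, given the data, rare events in the two folds coincide no more often, in order of magnitude, than independent events would.

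## 1 Introduction

Let $D=(O_1,\dots,O_N)$, with $N=2n$, be an i.i.d. sample from $P$. Let a scalar $\theta_0$ and a nuisance parameter $h_0$ solve $\mathbb E\,m(O;\theta_0,h_0)=0$ for a linear score
$$m(O;\theta,h)=A(O;h)\theta+B(O;h).$$
Sabbagh and Stephens (2026) obtain a posterior for $\theta_0$ by combining the Bayesian bootstrap (Rubin, 1981) with cross-fitting (Chernozhukov et al., 2018). The indices are divided uniformly at random into folds $I_1,I_2$ of size $n$, and a learner produces $\hat h_j$ from fold $j$. A posterior draw is
$$\hat\theta_{BB}=-\frac12\sum_{j=1}^2\frac{\sum_{i\in I_j}w_iB(O_i;\hat h_{3-j})}{\sum_{i\in I_j}w_iA(O_i;\hat h_{3-j})},$$
with independent $\mathrm{Dir}(1,\dots,1)$ weights in the two folds. Equal weights give the estimate $\hat\theta$. We take all denominators to be almost surely non-zero. The learner ignores the order of its training sample and may use a fresh random seed for each fit. A division together with its two seeds is called a *replicate*.

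To reduce the influence of the division, their Algorithm 2 draws an odd number $R=R_N$ of independent replicates. It selects the one whose estimate is the median and reports that replicate's posterior. We call the result the *median-split posterior*. Ties are broken at random, and a star marks quantities computed at the selected replicate.

The theory for one replicate rests on the independence of the training and evaluation folds, which selection can destroy. This paper asks how many replicates can be drawn before the posterior ceases to be valid. Section 2 recalls what is known. Section 3 gives necessary and sufficient conditions on $R$, and a modified algorithm that needs no such condition. Section 4 constructs the learners that prove necessity. The remaining proofs are in the Appendix.

## 2 Bootstrap consistency for a single replicate

Write $\psi=m(\cdot;\theta_0,h_0)$. Suppose that $\sigma^2=\mathbb E\psi^2\in(0,\infty)$ and $M=\mathbb EA(O;h_0)\ne0$, and set
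$$\Sigma=\frac{\sigma^2}{M^2},\qquad T=\sqrt N(\hat\theta-\theta_0),\qquad T_0=-\frac1{M\sqrt N}\sum_{i=1}^N\psi(O_i).$$

**Definition 1.** A rule for selecting a replicate is *bootstrap consistent* if $T_*$ converges in law to $\mathcal N(0,\Sigma)$, and the law of $\sqrt N(\hat\theta_{BB,*}-\hat\theta_*)$, given the data and the replicates, converges weakly in probability to the same limit.

**Theorem 1** (Sabbagh and Stephens, 2026). *Let $R=1$. Under their four assumptions, recalled in Section 3.3, $T-T_0\to0$ in probability and bootstrap consistency holds.*

Lin and Han (2026) establish bootstrap consistency for general cross-fitted estimators and exchangeable weights. A union bound extends such results to bounded $R$. This is the setting of the median method of Chernozhukov et al. (2018), which aggregates variance estimates over all replicates.

Fava (2025) allows $R\to\infty$ for averages over replicates, and Ritzwoller and Romano (2023) determine how many replicates make an average reproducible. Meinshausen et al. (2009) and Chernozhukov et al. (2025) take quantiles of $p$-values or of interval endpoints. Fava (2026) studies the correlation between fold estimates. None of these procedures takes its measure of spread from a replicate selected by its estimate, and we know of no earlier analysis of that step.

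## 3 Bootstrap consistency with many replicates

### 3.1 The law of the selected replicate

Write $R=2k+1$ and $G_R(p)=\mathbb P\{|\mathrm{Beta}(k+1,k+1)-\tfrac12|\le p/2\}$.

**Proposition 1.**

(a) *For any function $g\ge0$ of the data and a replicate, $\mathbb E(g_*\mid D)\le\sqrt R\,\mathbb E(g\mid D)$.*

(b) *For $x>0$, $\mathbb P(|T_*-T_0|>x)\le2\,\mathbb P(|T-T_0|>x)$.*

(c) *Given $D$, suppose that $T$ lies in an interval with probability $p$ and is equally likely to lie above and below it. Then $T_*$ lies in the interval with probability*
$$G_R(p)\ge\max\Big\{1-\frac1{Rp^2},\ \frac38\min(1,p\sqrt R)\Big\}.$$
*If the interval is a point $t$, the selected replicate given $D$ and $T_*=t$ has the law of a single replicate given $D$ and $T=t$.*

Part (b) is the familiar factor of two for medians (Rüger, 1978), and shows that the point estimate is safe for every $R$. Part (a) bounds a likelihood ratio, as in the max-information arguments of Dwork et al. (2015). Part (c) shows that the order $\sqrt R$ is attained. An event of probability $0.05$ at the centre is selected with probability about $0.13$, $0.39$ and $0.89$ when $R=11$, $101$ and $1001$.

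### 3.2 Rare events in the two folds

Let $F(o;h)\in\{0,1\}$ be measurable, and call $i\in I_j$ *flagged* if $F(O_i;\hat h_{3-j})=1$. Let $\gamma>0$ bound the expected number of flagged observations in a fold, and put
$$\kappa(D)=\mathbb P(\text{both folds contain a flagged observation}\mid D).$$

**Proposition 2.** *For every $n$, $P$, learner and $F$, and every $x>0$,*
$$\mathbb P\{\kappa(D)\ge x\gamma^2\}\le21\,x^{-1/3}.$$

Thus $\kappa(D)=O_P(\gamma^2)$, with no stability condition on the learner. The corresponding statement in expectation is false. For uniform data, flag an observation when it is within $\gamma/(2n^2)$ of a training point. Flags then come in pairs, so $\mathbb E\kappa(D)$ is of order $\gamma$ for small $\gamma$. Such pairs occur only in rare data sets, however, and drawing more replicates does not change the data set.

### 3.3 Results for linear scores

Let $H_N$ be the set of possible outputs of the learner, and let $s(h)^2=\mathbb E\{m(O;\theta_0,h)-\psi(O)\}^2$. Throughout, $N^{-1/2}\le\delta_N\to0$.

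**Assumption 1.** $|\mathbb EA(O;h)-M|\le\delta_N$ for all $h\in H_N$.

**Assumption 2.** For some constant $C$, $\mathbb EA(O;h)^2\le C$ for all $h\in H_N$.

**Assumption 3.** $s(h)\le\delta_N$ for all $h\in H_N$.

**Assumption 4.** $b_N=\sup_{h\in H_N}\sqrt n\,|\mathbb E\,m(O;\theta_0,h)|\to0$.

**Notes:**

1. Assumptions 1–3 are those of Sabbagh and Stephens, with one sequence bounding both of their rates. Assumption 4 is the consequence they draw from their orthogonality condition. Our counterexample to each condition of Theorem 2 also satisfies that orthogonality condition.
2. For one replicate, a fitted score has an error of order $\sqrt n$ at some observation with probability $O(\delta_N^2)$. One such error changes the posterior, so a union bound requires $R\delta_N^2\to0$.
3. Proposition 1(a) improves this to $R\delta_N^4\to0$. Moreover, a single large error moves the estimate away from the median unless something cancels it. Proposition 2 controls cancellation between the folds and doubles the exponent again.

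By a *problem* we mean a law $P$, a score with its values $(\theta_0,h_0)$, and a learner for each $N$.

**Theorem 2.** *Fix the sequences $\delta_N$ and $R_N$. The median-split posterior is bootstrap consistent for every problem satisfying Assumptions 1–4 if and only if*
$$R_N\delta_N^8\to0\qquad\text{and}\qquad R_N=O(N^2).$$

At the classical rate $\delta_N=o(N^{-1/4})$, the condition is therefore exactly $R_N=O(N^2)$.

### 3.4 Results for randomized trials

Risk bounds for learners usually control the error on average, rather than for every fit. We examine this distinction in a setting where bias plays no part.

**Assumption 3′.** $\mathbb E\,s(\hat h_1)^2\le\delta_N^2$.

**Assumption 5.** $A\equiv M$, and $\mathbb E\,m(O;\theta_0,h)=0$ for every $h$.

Assumption 5 holds for augmented inverse probability weighting with a known propensity score. It also holds for the partialling-out score with treatment probability $1/2$. Call the scores *bounded* if $|m(o;\theta_0,h)|$ is bounded uniformly over $o$, $N$ and $h\in H_N\cup\{h_0\}$.

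**Theorem 3.** *Fix $\delta_N$ and $R_N$, and consider problems satisfying Assumption 5. In each of the four classes below, the median-split posterior is bootstrap consistent for every problem if and only if the stated condition holds.*

| | Error bounded on average (3′) | Error bounded for every fit (3) |
|---|---|---|
| General scores | $R_N\delta_N^{4}\to0$ | $R_N\delta_N^{8}\to0$ |
| Bounded scores | $R_N\delta_N^{16/3}\to0$ | $\log R_N=o(N)$ |

The loss of coverage can be complete, however slowly $R_N$ grows.

**Theorem 4.** *Let $R_N\to\infty$ and $\varrho\in[0,1)$. There is a problem satisfying Assumption 5, with bounded scores and $\mathbb E\,s(\hat h_1)^2\to0$, in which the equal-tailed $1-\alpha$ credible interval has limiting coverage $1-\alpha$ for a single replicate and*
$$2\Phi(\varrho\,z_{1-\alpha/2})-1$$
*for the median-split posterior.*

In the example for Theorem 4, $h_0$ is the limit of a working model that omits a covariate. In the counterexamples for Theorem 3, it is the true regression function.

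### 3.5 Algorithm

All restrictions on $R$ disappear if the selected rank is randomized.

**Algorithm 1.** Fix $\nu\in(0,1]$.

1. Draw $R$ replicates and rank their estimates.
2. Select one uniformly from the $\lceil\nu R\rceil$ replicates with the most central ranks.
3. Report its Bayesian bootstrap posterior.

Given the data and the replicates, the mean of $g_*$ is at most $(\nu R)^{-1}$ times the sum of $g$ over all replicates. Hence $\mathbb Eg_*\le\nu^{-1}\mathbb Eg$ for every $g\ge0$. The conclusions of Theorem 1 therefore pass from a single replicate to Algorithm 1 for every sequence $R_N$.

## 4 Sharpness of the conditions

We write $\delta=\delta_N$, take $N$ large, and use $c$ for positive constants.

Let $Z\sim\mathrm{Bern}(1/2)$ and $\varepsilon=2Z-1$. Let $U$ and $X^{(1)}$ be uniform signs, and let $X^{(2)},X^{(3)}$ be uniform on $[0,1]$. These five variables are independent. Consider the partially linear model and score
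$$Y=\theta_0Z+\beta X^{(1)}+\varsigma U,\qquad m(O;\theta,h)=\varepsilon\{Y-h(X)-\theta(Z-\tfrac12)\},$$
with $\theta_0=0$ and $h_0=0$. Except in Section 4.3, take $\beta=0$ and $\varsigma=1$, so that $\sigma^2=1$. Assumptions 1, 2, 4 and 5 hold, and
$$T-T_0=\sqrt2\,V,\qquad V=-n^{-1/2}\sum_{j}\sum_{i\in I_j}\varepsilon_i\hat h_{3-j}(X_i).$$

Our learners will satisfy $\mathbb P(V>0\mid D)=\mathbb P(V<0\mid D)$. Put $p(D)=\mathbb P(V=0\mid D)$. By Proposition 1(c), it suffices to show that the posterior is wrong when $V_*=0$, and that along a subsequence $Rp(D)^2$ is bounded below on an event of probability bounded below. We use two facts.

**(F1)** Let $v_j$ be the empirical variance of the fitted scores in fold $j$. The rescaled posterior is a linear image of a uniform law on a convex set, so it is log-concave. Its variance is $2n(v_1+v_2)/(n+1)$. Weak convergence of log-concave laws to a Normal law implies convergence of moments (Cule and Samworth, 2010). Consistency therefore requires $v_1+v_2\to2\sigma^2$ in probability at the selected replicate.

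**(F2)** On the event that $p(D)\ge N^{-3}$ and $V_*=0$, the selected fold means of any fixed bounded function with mean zero are $o_P(1)$. This follows from the last part of Proposition 1(c) and inequality (2) in the Appendix, applied to that function with $x=n^{1/4}$.

### 4.1 General scores

Call an observation *marked* if $X^{(2)}\le1/N$. Put $r=\delta/4$. For $\lambda\le1/16$, divide $[0,1]$ into $\lceil n/\lambda\rceil$ equal cells. The learner independently draws a uniform pair of distinct cells $C',C''$, three signs $\zeta,\zeta',\zeta''$, and $J\sim\mathrm{Bern}(\pi)$. It returns
$$\hat h(x)=\sqrt n\,\big\{r\zeta\,1(x^{(2)}\le1/N)+J\zeta'1_{C'}(x^{(3)})+J(1+r)\zeta''1_{C''}(x^{(3)})\big\}.$$
Then $s(\hat h)\le r+J\sqrt{3\lambda}$. Hence Assumption 3 holds with $(\lambda,\pi)=(r^2,1)$, and Assumption 3′ holds with $(\lambda,\pi)=(1/16,r^2)$. The signs make $V$ symmetric given $D$.

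Consider the data sets in which exactly one observation is marked, at most $n/2$ observations share a cell with another, and no cell holds more than $n^{1/4}$ observations. The first property has limiting probability $e^{-1}$. The second is independent of it and has probability at least $1/2$, by Markov's inequality. The third has probability tending to one.

For such data, suppose that one fit has $J=1$ and that each of its two cells holds exactly one observation of its evaluation fold. Suppose also that the cells of the other fit hold none of its evaluation fold. Then $V=\pm r\pm1\pm(1+r)$, which vanishes with probability $1/4$. Thus $p(D)\ge c\pi\lambda^2$. This is $c\delta^4$ in the first case and $c\delta^2$ in the second.

If $V=0$, some score has absolute value at least $(1-r)\sqrt n-1$, since otherwise $V=\pm r$. Only $O(n^{1/4})$ scores differ from $\psi=\pm1$, each by $O(\sqrt n)$. By (F2), $v_1+v_2\ge3-o_P(1)$ when $V_*=0$, which violates (F1).

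This proves necessity in the first row of Theorem 3, and the necessity of $R\delta^8\to0$ in Theorem 2.

### 4.2 Bounded scores

On a training fold $I$, let $\xi=n^{-1/2}\sum_{i\in I}\varepsilon_iX_i^{(1)}$. The learner returns $\hat h(x)=\hat\beta x^{(1)}$, where
$$\hat\beta=\beta^\circ+\eta\,\omega\,1(\beta^\circ\le0),\qquad\beta^\circ=\zeta J|\xi|/t.$$
The scale $t$ and the indicator $J$ are specified below. The sign $\zeta$ and $\omega\sim\mathrm{Unif}[-1,1]$ are independent of each other and of everything else. Then $V=-(\hat\beta_2\xi_1+\hat\beta_1\xi_2)$, and $W=\xi_1+\xi_2$ depends only on $D$.

When $\eta=0$, $V$ is symmetric given $D$ and has finitely many possible values. Choose $\eta\in(0,1/N]$ too small to change the sign of any non-zero value. Since $\omega$ is symmetric, positive and negative values remain equally likely.

If $W\ne0$ and some $\beta_j^\circ\le0$, at least one $\omega$ enters $V$ with a non-zero coefficient. So when $W\neq0$, the event $V=0$ agrees almost surely with $\{\beta_1^\circ>0,\ \beta_2^\circ>0,\ \xi_1\xi_2<0\}$, and
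$$p(D)=\tfrac14\,\mathbb P(J_1=J_2=1,\ \xi_1\xi_2<0\mid D).\tag{1}$$

*Error bounded on average.* Put $w=\delta^{2/3}$ and $t=3$. Set $J=1$ if $|\xi|\le w$, draw $J\sim\mathrm{Bern}(\delta^2/4)$ if $w<|\xi|\le3$, and set $J=0$ otherwise. Since $\mathbb P(|\xi|\le w)\le2w$,
$$\mathbb E\hat\beta^2\le2w^3/9+\delta^2/4+\eta^2\le\delta^2.$$
Suppose that $1\le W\le2$. As $w\sqrt n\to\infty$, the local limit theorem for the hypergeometric law gives $\mathbb P(-w\le\xi_1<0\mid D)\ge cw$. On that event $1<\xi_2\le3$, so (1) gives $p(D)\ge c\delta^{8/3}$.

When $V_*=0$, one of the two coefficients is at least $1/3$. By (F2), $v_1+v_2\ge2+1/9-o_P(1)$. Thus $R\delta^{16/3}\to0$ is necessary.

*Error bounded for every fit.* Take $t=2\sqrt n/\delta$, so that $|\hat\beta|\le\delta$. For a small constant $d>0$, let $J$ indicate that the training mean of $\varepsilon Y$ is at least $d$ in absolute value.

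Each of the four values $(a,b)$ of $(\varepsilon Y,\varepsilon X^{(1)})$ occurs $n/2+o_P(n)$ times in the data. Consider the divisions placing $n(1+2da+2db)/4+O(1)$ of them in $I_1$. Both variables then have mean $2d+o(1)$ in $I_1$ and $-2d+o_P(1)$ in $I_2$. Stirling's formula and (1) give $p(D)\ge\exp\{-O(d^2)N-o_P(N)\}$.

If $\log R\ge cN$ along a subsequence, a sufficiently small $d$ makes $Rp(D)^2\to\infty$ there. But $V_*=0$ implies $v_j\le1-d^2+o(1)$ for both folds. Thus $\log R=o(N)$ is necessary.

### 4.3 Proof of Theorem 4

Take $\beta=1$ and $\varsigma=\varrho/\sqrt{1-\varrho^2}$. Use the learner of Section 4.2 with $J=1(t\le|\xi|\le t+\sqrt t)$. If $t\to\infty$, the scores are bounded and $\mathbb E\hat\beta^2\to0$. A single replicate is then consistent, by the sufficiency part of Theorem 3.

First hold $t$ fixed. Given $D$, $\xi_1-W/2$ is asymptotically $\mathcal N(0,1/2)$. If $0<|W|\le\sqrt t/3$ and $\xi_1\in[t+\sqrt t/3,\ t+2\sqrt t/3]$, the event in (1) occurs. Hence $p(D)\ge c(t)>0$ with probability at least $1-18/t-o(1)$.

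Now let $t=t_N$ diverge so slowly that this probability tends to one, $c(t_N)\ge1/N$, and $R_Nc(t_N)^2\to\infty$. With probability tending to one, $V_*=0$. On that event $T_*=T_0$, whose limit is $\mathcal N\{0,4(1+\varsigma^2)\}$.

On the same event both selected coefficients lie in $[1,1+t^{-1/2}]$, so the fitted scores equal $\varsigma\varepsilon_iU_i+o(1)$ uniformly in $i$. By (F2) and Lemma 1 of the Appendix, applied with $\varsigma\varepsilon U$ in place of $\psi$, the rescaled posterior tends to $\mathcal N(0,4\varsigma^2)$. For $\varsigma=0$, use instead the variance formula in (F1). The stated coverage follows. ∎

### 4.4 The bound $N^2$

Keep the data with $Y=U$, but use the score
$$m(O;\theta,h)=Y+h_1h_2-\theta\{1+h_3(X)\},\qquad\theta_0=0,\quad h_0=0,$$
where $h_1,h_2$ are scalars. Suppose that $R/N^2\to\infty$ along a subsequence. Choose $w\to0$ with $w\sqrt n\to\infty$, and with $Rw^2/n^2\to\infty$ along that subsequence.

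If the training fold contains a marked observation, the learner sets $h_3=0$, $|h_1|=|h_2|$ and $h_1h_2=\zeta w/\sqrt n$, for a random sign $\zeta$. Otherwise it sets $h_1=h_2=0$ and $h_3(x)=nq\,1_{C'}(x^{(3)})$. Here $q$ is uniform on $\{1,-1/3\}$ and $C'$ is uniform among $n^2$ equal cells.

Assumptions 1–4 hold: $|\mathbb EA-M|\le1/n$, $\mathbb EA^2\le4$, $s(h)\le w/\sqrt n$ and $b_N=w$. The bias is quadratic in $h$, so the score is orthogonal.

With probability bounded below, exactly one observation is marked, the $X_i^{(3)}$ occupy distinct cells, and $|\sum_iY_i|\le\sqrt n$. Fix such data. Let $L$ be $n^{-1/2}\sum Y_i$ over the fold containing the marked observation. With probability $1/n$, that fold has an observation in $C'$, and then $\sqrt2(T-T_0)=\zeta w\pm L/2$ with a uniform sign. Otherwise $\sqrt2(T-T_0)=\zeta w$.

This law is symmetric. By the hypergeometric local limit theorem, its mass in $(-w,w)$ is
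$$(2n)^{-1}\,\mathbb P(0<|L|<4w\mid D)\ge cw/n.$$
By Proposition 1(c), the selected replicate falls in this interval with conditional probability tending to one. It then has an observation in $C'$, and $|L|<4w$.

Identity (3) in the Appendix now shows that its rescaled posterior approaches the law of $\{G/(1+qE)+G'\}/\sqrt2$. Here $G,G'$ are standard Normal, $E$ is standard exponential, and the three are independent. For either value of $q$ this is a non-degenerate Normal scale mixture, so it is not Normal. This completes the proof of necessity in Theorem 2.

## 5 Conclusion

The median estimate is valid for any number of replicates, but the posterior attached to it is not. Under the assumptions of Sabbagh and Stephens, their algorithm tolerates far more replicates than a union bound suggests, up to order $N^2$ at the classical nuisance rate. If the learner is only known to converge in mean square, no diverging number is guaranteed to be safe. Randomizing the selected rank removes the restriction without further model fitting.

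The learners of Section 4 are built to attain the bounds, and we do not claim that standard learners behave in this way. The exponents $8$ and $16/3$ use the fact that the two training samples are disjoint. We have not determined the thresholds for three or more folds.

## Appendix A. Technical details

For $i\in I_j$, write
$$m_i=m(O_i;\theta_0,\hat h_{3-j}),\qquad y_i=\frac{m_i-\psi(O_i)}{\sqrt n},\qquad a_i=\frac{A(O_i;\hat h_{3-j})}n.$$
Put $L_j=n^{-1/2}\sum_{I_j}\psi(O_i)$, $V_j=\sum_{I_j}y_i$, $\bar A_j=\sum_{I_j}a_i$, $V=V_1+V_2$ and $S=\sum_{i\le N}y_i^2$. Then
$$T=-\frac1{\sqrt2}\sum_j\frac{L_j+V_j}{\bar A_j},\qquad T_0=-\frac{L_1+L_2}{\sqrt2M}.$$
For a single replicate, conditioning on the training fold gives $V_j\to0$ and $\bar A_j\to M$ in probability, under the assumptions of either Theorem 2 or Theorem 3. Hence $T-T_0\to0$. By Proposition 1(b), $T_*-T_0\to0$ in probability for every $R_N$.

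A division can be generated by pairing the indices at random and separating each pair by a fair coin. Hoeffding's inequality then gives
$$\mathbb P(|L_1-L_2|>x\mid D)\le2\exp\Big\{-\frac{x^2}{8N^{-1}\sum_i\psi(O_i)^2}\Big\}.\tag{2}$$
A union bound shows that $L_{j,*}^2=O_P(1+\log R)$.

**Lemma 1.** *Suppose that, at the selected replicate and in probability, $S\to0$ and, for $j=1,2$,*
$$\bar A_j\to M,\qquad\{1+(L_j+V_j)^2\}\sum_{I_j}a_i^2\to0.$$
*Then the rescaled posterior converges weakly in probability to $\mathcal N(0,\Sigma)$.*

*Proof.* Represent the weights by independent standard exponentials $E_i$. Let $G_j=n^{-1/2}\sum_{I_j}(E_i-1)m_i$ and $\Delta_j=\sum_{I_j}(E_i-1)a_i$. Direct calculation gives
$$\sqrt N(\hat\theta_{BB}-\hat\theta)=-\frac1{\sqrt2}\sum_j\frac{G_j-(L_j+V_j)\Delta_j/\bar A_j}{\bar A_j+\Delta_j}.\tag{3}$$
The conditional variances of $\Delta_j$, $(L_j+V_j)\Delta_j$ and $\sum_{I_j}(E_i-1)y_i$ tend to zero, and that of $G_j$ is $O_P(1)$. So (3) equals $-M^{-1}N^{-1/2}\sum_i(E_i-1)\psi(O_i)+o_P(1)$. The leading term does not involve the replicate, and the Lindeberg theorem applies to it for almost every data sequence. ∎

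### A.1 Proof of Proposition 1

Condition on $D$, and let $F_T$ be the distribution function of $T$. Break ties with independent uniform labels $\upsilon$. The variables
$$Q=F_T(T-)+\upsilon\{F_T(T)-F_T(T-)\}$$
are independent and uniform across replicates, and they determine the ranking. The selected replicate therefore has density $R\binom{2k}k\{Q(1-Q)\}^k$ with respect to a single labelled replicate. Since $\binom{2k}k4^{-k}\le(2k+1)^{-1/2}$, part (a) follows.

If $|T_*-T_0|>x$, the same holds for at least half the replicates. Markov's inequality gives (b).

In (c), $T$ lies in the interval exactly when $|Q-1/2|\le p/2$, up to a null event. Also $Q_*\sim\mathrm{Beta}(k+1,k+1)$, whose variance is below $1/(4R)$. Chebyshev's inequality gives the first lower bound. The second follows because $G_R$ is concave, $G_R(0)=0$ and $G_R\{\min(1,2/\sqrt R)\}\ge3/4$. Finally, on $\{T=t\}$ the density depends only on the label. ∎

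### A.2 Proof of Proposition 2

Let $\kappa_0=x\gamma^2$, and suppose that $\epsilon=\mathbb P\{\kappa(D)\ge\kappa_0\}>0$. Define a law $\tilde{\mathbb P}$ as follows. Draw $D$ conditionally on $\kappa(D)\ge\kappa_0$, and then draw a replicate conditionally on $D$ and on both folds containing a flagged observation. Relative to $\mathbb P$, the data have density at most $1/\epsilon$. The data and replicate together have density at most $1/(\epsilon\kappa_0)$.

Take the first flagged observation in each fold. Put $\mu=nP$, and let $\rho(o,o')$ be the density of this pair under $\tilde{\mathbb P}$ with respect to $\mu\otimes\mu$. Let $\rho_1(o)$ and $\rho_2(o')$ be its marginals. With $\rho/0=\infty$, define
$$u=\min(\sqrt\rho,\ \rho/\rho_1)+\rho_2,\qquad v=\min(\sqrt\rho,\ \rho/\rho_2)+\rho_1.$$
Then $uv\ge\rho$. Indeed, if $\rho_1>\sqrt\rho$, then $u\ge\rho/\rho_1$ and $v\ge\rho_1$. The case $\rho_2>\sqrt\rho$ is symmetric, and otherwise both factors are at least $\sqrt\rho$.

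*A typical event for the data.* Let $t=16/\epsilon$. Let $\mathcal G$ be the event that, for every index $a$,
$$\sum_{b\ne a}u(O_a,O_b)\le3t\qquad\text{and}\qquad\sum_{b\ne a}v(O_b,O_a)\le3t.$$
Under $\mathbb P$ and given $O_a=o$, the sum over $b$ of the first term of $u$ has mean at most $2$ and variance at most $2\rho_1(o)$. By Chebyshev's inequality, the probability that it exceeds $2+t$ for some $a$ is at most $2N\,\mathbb E\rho_1(O)/t^2=4/t^2$. The sum $\sum_b\rho_2(O_b)$ has mean $2$, so it exceeds $t$ with probability at most $2/t$.

The same bounds hold for $v$. Hence $\mathbb P(\mathcal G^c)\le8/t=\epsilon/2$. Since $\mathcal G$ depends only on the data, $\tilde{\mathbb P}(\mathcal G)\ge1/2$.

*Factorization.* Let $\hat h$ be trained on $O_1,\dots,O_n$, and set
$$f(o,o')=\mathbb E\Big[F(o;\hat h)\,1\Big\{\sum_{l\le n}u(o,O_l)\le3t\Big\}\,\Big|\,O_1=o'\Big],$$
$$g(o,o')=\mathbb E\Big[F(o';\hat h)\,1\Big\{\sum_{l\le n}v(O_l,o')\le3t\Big\}\,\Big|\,O_1=o\Big].$$
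By the symmetry of the learner,
$$\iint uf\,d\mu\,d\mu=\int\mathbb E\Big[F(o;\hat h)\,1\Big\{\sum_lu(o,O_l)\le3t\Big\}\sum_lu(o,O_l)\Big]d\mu(o)\le3t\gamma.$$
Likewise $\iint vg\,d\mu\,d\mu\le3t\gamma$.

Let $\tilde\rho\le\rho$ be the density of the chosen pair on the event $\mathcal G$. Under $\mathbb P$, condition on the division and on one observation from each fold. The rest of the first fold, with its seed, is then independent of the rest of the second fold, with its seed. Summing over the $n^2$ possible pairs gives $\tilde\rho\le fg/(\epsilon\kappa_0)$.

Since also $\tilde\rho\le uv$, the Cauchy–Schwarz inequality yields
$$\frac12\le\iint\tilde\rho\,d\mu\,d\mu\le\iint\Big(\frac{uf\cdot vg}{\epsilon\kappa_0}\Big)^{1/2}d\mu\,d\mu\le\frac{3t\gamma}{\sqrt{\epsilon\kappa_0}}.$$
Thus $\epsilon^3\le96^2/x<21^3/x$. ∎

### A.3 Sufficiency in Theorem 2

*Step 1: at most one observation is large.* Put $\gamma=(\delta^2+C/n)/\tau^2$. Since $R\delta^8\to0$ and $\delta^2\ge1/N$, we can choose $\tau=\tau_N\to0$ so that $\sqrt R\gamma^2\to0$. Flag $i$ when $\max(|y_i|,|a_i|)>\tau$.

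Consider a single replicate and condition on the training fit. The pairs $(y_i,a_i)$ in the evaluation fold are i.i.d., with $n\mathbb E(y_i^2+a_i^2)\le\gamma\tau^2$. The expected number of flags is at most $\gamma$, and two flags occur in the fold with probability at most $\gamma^2$.

Let $z_i$ denote either $y_i$ or $a_i$, set to zero when $i$ is flagged. By Cauchy–Schwarz, this truncation changes the mean of the sum by at most $\tau\gamma$. We use the following form of Bennett's (1962) inequality. A sum of independent centred variables, each bounded by $b$ and with total variance $v$, exceeds $x$ in absolute value with probability at most $2\{ev/(bx)\}^{x/b}$. It gives
$$\mathbb P\Big\{\Big|\sum(z_i-\mathbb Ez_i)\Big|>4\tau\Big\}\le2(e\gamma/8)^2.$$
Also, $\sum z_i^2>2\tau^2$ implies $\sum_{i\ne l}z_i^2z_l^2>2\tau^4$. By Markov's inequality this has probability at most $\gamma^2/2$.

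By Proposition 2, flags occur in both folds with probability $O_P(\gamma^2)$ given $D$. Now apply Proposition 1(a) to all these events. With probability tending to one, the selected replicate has at most one flagged observation, and the sums over the unflagged observations of each fold satisfy
$$\sum y_i=o(1),\qquad\sum a_i=M+o(1),\qquad\sum(y_i^2+a_i^2)=o(1).\tag{4}$$
This step has not used $R=O(N^2)$.

*Step 2: the denominators.* Put $\alpha_j=|\bar A_j-M|+(\sum_{I_j}a_i^2)^{1/2}$. We claim that at the selected replicate
$$L_j^2\alpha_j=O_P(1).\tag{5}$$
Let $x_i$ be $n^{-1/2}\psi(O_i)1\{|\psi(O_i)|\le\sqrt n\}$ minus its mean, and let $\tilde L=\sum_{I_j}x_i$. With probability tending to one no observation is truncated, and then $|L_j-\tilde L|\le\sigma^2$ for every division. Since $|x_i|\le2$ and $\mathbb Ex_i^2\le\sigma^2/n$, sums of the $x_i$ have bounded fourth moments.

For a single replicate, condition on the training fit and let $\tilde a_i$ be $a_i$ minus its mean. Separating $x_i$ from $\tilde L$ gives $\mathbb E\{\tilde L^4(a_i^2+\tilde a_i^2)\}=O(n^{-2})$. For $i\ne l$, only terms containing both $x_i$ and $x_l$ contribute to $\mathbb E(\tilde L^4\tilde a_i\tilde a_l)$. That expectation is therefore $O\{(\mathbb E|x_i\tilde a_i|)^2\}=O(n^{-3})$. It follows that
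$$\mathbb E\Big[(1+\tilde L^4)\Big\{\Big(\sum\tilde a_i\Big)^2+\sum a_i^2\Big\}\Big]=O(1/n).$$
After selection this expectation is $O(\sqrt R/n)=O(1)$. Finally, $|\bar A_j-M|\le|\sum\tilde a_i|+\delta$, and $\delta L_{j,*}^2=o_P(1)$ by (2), because $R\le\delta^{-8}$ eventually. This proves (5).

*Step 3: the remaining observation.* Work at the selected replicate. In a fold with no flag, (4) and (5) give $\alpha_j\to0$ and $L_j\alpha_j\to0$, so
$$(L_j+V_j)/\bar A_j=L_j/M+o_P(1).$$
Because $T_*-T_0\to0$, the same relation holds in the other fold. Let $j$ now denote that fold, and let $(y,a)$ be the values at its flagged observation, or $(0,0)$ if there is none. Multiplying by $\bar A_j$ and using (4) gives
$$My=(\bar A_j-M)L_j+(1+|a|)\,o_P(1),\qquad\bar A_j-M=a+o_P(1).\tag{6}$$

Fix $\epsilon>0$. On $\{|a|>\epsilon\}$, (5) gives $L_j=O_P(1)$. Then (6) gives $|L_j-My/a|\le w_N$ for some deterministic $w_N\to0$, apart from an event of vanishing probability.

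For a single replicate, condition on the training fit and on observation $i$. The probability that some $i\in I_j$ has $|a_i|>\epsilon$ and $|L_j-My_i/a_i|\le w_N$ is then at most
$$\frac C{n\epsilon^2}\,\sup_x\,\mathbb P\Big\{\Big|n^{-1/2}\sum_{l<n}\psi(O_l)-x\Big|\le w_N\Big\}=o(1/n),$$
by the central limit theorem. Since $\sqrt R=O(n)$, this event is negligible after selection.

Hence $a\to0$ in probability. It follows in turn that $\alpha_j\to0$, that $L_j\alpha_j\to0$ by (5), and that $y\to0$ by (6). All the conditions of Lemma 1 hold. ∎

### A.4 Sufficiency in Theorem 3

Here $a_i=M/n$ and $T-T_0=-V/(\sqrt2M)$. Each of the four conditions implies $\log R=o(N)$, so $L_{j,*}^2/n\to0$ by (2). Since $V_j^2/n\le S$, Lemma 1 reduces the proof to showing that $S_*\to0$ in probability.

*General scores, Assumption 3′.* Proposition 1(a) gives $\mathbb ES_*\le2\sqrt R\delta^2\to0$.

*General scores, Assumption 3.* Step 1 of Section A.3 applies. Together with $V_*\to0$, relation (4) forces the flagged value $y$ to tend to zero. So $S_*\to0$.

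*Bounded scores.* Fix $\tau>0$. By Hoeffding's inequality, $\sum_{I_j}y_i^2$ exceeds $s(\hat h_{3-j})^2+\tau$ with probability exponentially small in $n$. This remains negligible after selection, which settles the case of Assumption 3.

Under Assumption 3′ it remains, by symmetry, to show that the event $\mathcal B=\{s(\hat h_2)>\tau\}$ is negligible after selection. For a single replicate, $\mathbb P(\mathcal B)\le\delta^2/\tau^2$.

Regard $\Psi(o)=m(o;\theta_0,\hat h)-\psi(o)$ as an element of the $L^2$ space of an independent training sample and seed. Then $\mathbb E\Psi(O)=0$ and $\mathbb E\|\Psi(O)\|^2\le\delta^2$. Put $\Gamma_j=n^{-1/2}\sum_{I_j}\Psi(O_i)$. For $K\ge1$, the event $\mathcal G=\{\|\Gamma_1+\Gamma_2\|\le K\delta\}$ depends only on $D$ and has probability at least $1-2/K^2$.

Condition on the division, the observations in $I_2$ and their seed, and suppose that $\mathcal B$ occurs. Write $\mathbb E'$ and $\mathbb P'$ for the conditional expectation and probability. Put $s=s(\hat h_2)$, $x=\|\Gamma_2\|/\delta$ and $w=\delta^{2/3}$. Then $\mathbb E'V_2^2=x^2\delta^2$. We claim that, for large $N$ and all $\ell\ge w$,
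$$\mathbb E'\big[(1+\|\Gamma_1\|^2/\delta^2)\,1(|V_1|\le2\ell)\big]\le C_\tau\ell.\tag{7}$$

We follow the Fourier method of Esseen (1966). The Fejér kernel satisfies
$$1(|v|\le2\ell)\le2\ell\int_{-1/\ell}^{1/\ell}(1-\ell|t|)e^{\mathrm itv}\,dt\qquad(v\in\mathbb R).$$
Let $y$ be a summand of $V_1$, with characteristic function $\varphi$. It has mean zero and variance $s^2/n$, and it is $O(n^{-1/2})$. Since $1/\ell\le N^{1/3}$, Taylor's formula gives $|\varphi(t)|\le e^{-t^2s^2/(3n)}$ on the range of integration.

Moreover $\|\mathbb E'\{\Psi(e^{\mathrm ity}-1)\}\|^2\le\delta^2t^2s^2/n$. Separating the diagonal and off-diagonal terms of $\|\Gamma_1\|^2$ therefore gives
$$\big|\mathbb E'(\|\Gamma_1\|^2e^{\mathrm itV_1})\big|\le\delta^2(1+t^2s^2)|\varphi(t)|^{n-2}\le\delta^2(1+t^2s^2)e^{-t^2s^2/4}.$$
Integrating this bound and the bound for $|\varphi|^n$, and using $s>\tau$, proves (7).

If $|V|\le w\le\ell$, then either $|V_1|\le2\ell$ or $|V_2|>\ell$. When $x\le2K$, take $\ell=w$ to obtain
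$$\mathbb P'(|V|\le w)\le C_\tau w+4K^2\delta^2/w^2=O(w).$$
When $x>2K$, the event $\mathcal G$ forces $\|\Gamma_1\|\ge x\delta/2$. Take $\ell=xw$ to obtain
$$\mathbb P'(\mathcal G,\ |V|\le w)\le4C_\tau w/x+\delta^2/w^2=O(w).$$
Thus $\mathbb P(\mathcal B,\ \mathcal G,\ |V|\le w)=O(\delta^{8/3})$. Since $\mathbb EV^2\le4\delta^2$, parts (a) and (b) of Proposition 1 give
$$\mathbb P(\mathcal B_*)\le\frac2{K^2}+\frac{8\delta^2}{w^2}+O(\sqrt R\,\delta^{8/3}).$$
Let $N\to\infty$ and then $K\to\infty$. ∎
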